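# The Held–Karp Bound Determines the Size of Optimal Triangular Partitions for Termwise Relaxations of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangles give better one-sided envelopes of a single product $xy$ than rectangles do. We ask how much of this advantage survives when many products share variables. For a quadratically constrained quadratic program with a fixed signed graph of nonconvex terms, we count the cells needed to underestimate every term to accuracy $\epsilon$ on the whole box, with no cell discarded by bounding. Rectangles need $\Theta(\epsilon^{-\nu})$ cells, where $\nu$ is the fractional matching number, and the triangles in Linderoth's algorithm give the same exponent. With triangles of arbitrary shape the number is $\Theta(\epsilon^{-\kappa})$, where $\kappa$ is obtained from the linear program for $\nu$ by adding subtour elimination constraints on balanced subgraphs. No union of convex sets that is accurate in every term has a smaller exponent. The number $\kappa$ is computable in polynomial time, lies between $\nu/2$ and $\nu$, and can have an arbitrarily large denominator.

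## 1. Introduction

We study piecewise convex relaxations of the quadratically constrained quadratic program (QCQP)

$$\min\{q_0(x)\mid q_k(x)\le b_k\ \ \forall k\in M,\ x\in[0,1]^n\}.$$

Each function can be written as

$$q_k(x)=g_k(x)+\sum_{e\in E}c_{ke}\,t_e(x),\qquad c_{ke}\ge 0,$$

where $g_k$ is convex and each *term* $t_e$ is one of $x_ix_j$, $-x_ix_j$ and $-x_i^2$. A termwise relaxation divides the box into cells and replaces each term by a convex underestimator on each cell.

The classical cells are boxes, with the envelopes of McCormick [23] and Al-Khayyal and Falk [1]. Linderoth [20] allows each pair $(x_i,x_j)$ to be confined to one of the eight triangles cut from a rectangle by its diagonals. He observes that a diagonal cut improves one of the two envelopes of $xy$ more than a bisection does [20, Example 4]. That comparison concerns one product and one cut. When products share variables, a cut in $x_i$ helps every term containing $x_i$, while an oblique cut appears to help only one term. For which patterns of terms do triangles reduce the number of cells, and by how much?

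We determine this number for every pattern, up to factors independent of the accuracy. The exponent for rectangles comes from the degree constraints of the traveling salesman problem, and Linderoth's triangles do not change it. General triangles add exactly the subtour elimination constraints [10] of the balanced subgraphs. The vertex penalties of Held and Karp [19] prescribe how finely to cut each variable, and a maximum-weight spanning forest prescribes which pairs to cut obliquely. An entropy argument shows that no other convex pieces give a better exponent.

Three kinds of earlier construction give $O(\epsilon^{-\alpha})$ pieces for a general pattern.

- Subdividing only a minimum vertex cover, in the spirit of Hansen and Jaumard [16], gives $\alpha=\tau$, the size of the cover.
- Subdividing every variable, as in the formulation of Beach *et al.* [4], gives $\alpha=n/2$.
- Subdividing one concave direction per term gives $\alpha=|E|/2$. This rests on the familiar identity $4xy=(x+y)^2-(x-y)^2$; see [4, 12, 24].

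Our exponent never exceeds any of these, and Section 7 gives a family on which it is three quarters of the best of them. We know of no earlier determination of the optimal exponent for general signed patterns.

Envelopes over general planar regions are computed by Anstreicher and Burer [2], Locatelli [21], and Göß *et al.* [14]. Burlacu, Hager and Hildebrand [7] find optimal triangulations for piecewise *linear* estimators of one product. Boland *et al.* [5] use the signs on cycles to decide when the McCormick relaxation of a bilinear function is exact.

Like the error measures in [20], our counts do not depend on the coefficients of the instance. The upper bounds therefore hold for every QCQP with the given pattern. The lower bounds concern relaxations that are accurate for every term on the whole box. A method that fathoms nodes, or that relaxes one particular quadratic as a whole [24], may use fewer pieces.

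Section 2 states the main theorem. Section 3 treats rectangles and Linderoth's triangles. Section 4 constructs the triangular partition, and Section 5 proves that its size has the optimal order. Section 6 encodes the construction with binary variables, and Section 7 evaluates the exponents on examples.

## 2. Piecewise Relaxations for QCQP

The terms form a signed graph $\Sigma$ on $I=\{1,\dots,n\}$ with edge set $E\neq\emptyset$. A term $t_e=\sigma_ex_ix_j$ with $i\ne j$ is a *link* $e=ij$ of sign $\sigma_e\in\{\pm1\}$. A term $-x_i^2$ is a negative *loop* $e=ii$. A product that occurs with both signs, as it does in an equality constraint, gives two parallel links.

The sign of a cycle is the product of the signs of its edges. Loops and parallel pairs count as negative cycles. A set of edges is *balanced* if it contains no negative cycle. For a subset of a Euclidean space, $|\cdot|$ denotes Lebesgue measure.

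### 2.1. Cells and Errors

Choose a convex polygon for each pair of adjacent variables and an interval for each variable with a loop. Let $T_e$ be the region that belongs to the edge $e$. The corresponding *cell* $\Omega$ consists of the points of $[0,1]^n$ whose projections lie in all these regions. Its *error* is

$$\max_{e\in E}\ \max_{x\in\Omega}\ \bigl(t_e-\operatorname{vex}_{T_e}t_e\bigr)(x),$$

where $\operatorname{vex}_T$ denotes the convex envelope over $T$.

Rectangles are always axis-parallel. A *diagonal triangle* is one of the four halves ($SE,NW,SW,NE$) or four quarters ($N,S,E,W$) cut from a rectangle by its diagonals. We consider the least number of cells of error at most $\epsilon$ that cover $[0,1]^n$, and denote it by

- $N_R(\epsilon)$ if the polygons must be rectangles;
- $N_D(\epsilon)$ if they may be rectangles or diagonal triangles;
- $N_T(\epsilon)$ if they may be rectangles or arbitrary triangles.

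Given such a cover and a feasible QCQP, solve the convex relaxation on each cell and keep the solution with the smallest relaxed value. This point violates constraint $k$ by at most $\epsilon\sum_ec_{ke}$, and its objective value exceeds the optimum by at most $\epsilon\sum_ec_{0e}$.

To compare cells with arbitrary convex pieces, define

$$\mathcal Z_\epsilon\stackrel{\rm def}{=}\{(x,z)\in[0,1]^n\times\mathbb R^E\mid z_e\ge t_e(x)-\epsilon\ \ \forall e\in E\}.$$

Let $N_C(\epsilon)$ be the least number of convex sets whose union contains $\mathcal Z_0$ and is contained in $\mathcal Z_\epsilon$. These sets may couple all the variables, for instance through semidefinite constraints. A cell together with its envelope inequalities gives one convex piece, so

$$N_C(\epsilon)\le N_T(\epsilon)\le N_D(\epsilon)\le N_R(\epsilon).$$

### 2.2. Two Linear Programs

For $u\in\mathbb R^E$ and $B\subseteq E$, let $u(B)=\sum_{e\in B}u_e$, and let $I(B)$ be the set of vertices met by $B$. Let $d_i(u)$ be the sum of $u_e$ over the edges at $i$, with a loop counted twice. We write $d_i(B)$ for the degree of $i$ in $B$. Consider the constraints

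$$u\ge0,\qquad d_i(u)\le 2\quad\forall i\in I,\tag{1}$$

$$u(B)\le |I(B)|-1\quad\text{for all nonempty, connected, balanced }B\subseteq E,\tag{2}$$

and define

$$\nu\stackrel{\rm def}{=}\tfrac12\max\{u(E)\mid (1)\},\qquad \kappa\stackrel{\rm def}{=}\tfrac12\max\{u(E)\mid (1),(2)\}.$$

Thus $\nu$ is the fractional matching number, and $\kappa\le\nu\le n/2$. If $\Sigma$ is balanced, the second program is the subtour relaxation of the problem of finding vertex-disjoint paths with as many edges as possible.

**Theorem 1.** *For every signed graph $\Sigma$ as above and every $0<\epsilon\le1$,*

$$(27\epsilon)^{-\nu}\le N_D(\epsilon)\le N_R(\epsilon)\le 2^n\epsilon^{-\nu},\tag{3}$$

$$(4\pi n)^{-n}\epsilon^{-\kappa}\le N_C(\epsilon)\le N_T(\epsilon)\le 4^{|E|}(8n)^n\epsilon^{-\kappa}.\tag{4}$$

*The upper bound in (4) is achieved by a partition obtained by branching on linear inequalities in one variable or in two adjacent variables.*

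## 3. Rectangles and Diagonal Triangles

For rectangles alone, (3) follows from a standard pairing of linear programming duality with a projection inequality, as in [3]. The additional point is that diagonal triangles obey the same area bound as rectangles.

**Lemma 1.** *Let $T$ be a rectangle or a diagonal triangle, and let $P\subseteq T$ be a compact convex set of positive area. At the centroid of $P$, both the convex and the concave envelope of $xy$ over $T$ differ from $xy$ by at least $|P|/27$.*

*Proof.* Translations change neither areas nor errors, and scaling a coordinate multiplies both by the same factor. We may thus assume that the rectangle defining $T$ is $[0,1]^2$.

The centroid $o$ of a planar convex body satisfies $o-\frac12(P-o)\subseteq P$ [6]. Hence an affine function $\lambda$ that is nonnegative on $P$ is at most $3\lambda(o)$ on $P$. If two such functions have Jacobian $\pm1$, then

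$$|P|\le 9\,\lambda(o)\,\lambda'(o).\tag{5}$$

For the square, the two errors are $\min\{xy,(1-x)(1-y)\}$ and $\min\{x(1-y),(1-x)y\}$. By (5), both are at least $|P|/9$ at $o$.

For the triangle $0\le y\le x\le1$, the envelopes are $y^2/(1+y-x)$ and $y$ [20, Example 1 and (23)]. In the barycentric coordinates $\lambda_1=1-x$, $\lambda_2=x-y$, $\lambda_3=y$, the errors are

$$\frac{\lambda_1\lambda_2\lambda_3}{1-\lambda_2}\qquad\text{and}\qquad\lambda_1\lambda_3 .$$

Both are at least $\lambda_1\lambda_2\lambda_3$. At $o$ the largest coordinate is at least $1/3$, and by (5) the product of the other two is at least $|P|/9$.

The other three halves follow by reflection. Each envelope over a quarter is the restriction of an envelope over a half that contains it [20, Theorems 3–6], which settles the remaining cases. □

*Proof of (3).* By duality, $\nu=\sum_ia_i$ for some $a\ge0$ with $a_i+a_j\ge1$ on every edge $ij$. Divide the range of $x_i$ into $\lceil\epsilon^{-a_i}\rceil$ equal intervals. On a box with side lengths $r_i$, the error of the term $ij$ is $r_ir_j/4$, which here is at most $\epsilon/4$. This proves the upper bound.

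Now let $\Omega$ be a cell of positive volume and error at most $\epsilon$. Write $\Omega_S$ for its projection onto the coordinates in $S$. For a link $ij$, Lemma 1 gives $|\Omega_{ij}|\le27\epsilon$. For a loop at $i$, the error at the midpoint of $\Omega_i$ is at least $|\Omega_i|^2/4$, so $|\Omega_i|^2\le4\epsilon$.

Finner's inequality [13] gives $|\Omega|\le\prod_S|\Omega_S|^{\mu_S}$ whenever $\mu\ge0$ and $\sum_{S\ni i}\mu_S=1$ for all $i$. Take $u$ optimal for $\nu$. Give each link weight $u_e/2$, each loop weight $u_e$, and each singleton $\{i\}$ the additional weight $1-d_i(u)/2$. Since $|\Omega_i|\le1$, we obtain $|\Omega|\le(27\epsilon)^{\nu}$. The lower bound follows because the cells cover a set of volume one. □

The point used in Lemma 1 depends only on $P$. The lower bound therefore remains valid if a cell imposes several diagonal triangles on each pair and keeps all their envelope inequalities.

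## 4. Partitions into General Triangles

### 4.1. Vertex Penalties

Call $J\subseteq E$ *independent* if each of its components is a tree or contains exactly one cycle, that cycle being negative. These are the independent sets of the frame matroid of $\Sigma$ (Zaslavsky [25]). A nonempty connected set $B$ has rank $|I(B)|-1$ if it is balanced and rank $|I(B)|$ otherwise, and rank is additive over components. By Edmonds' theorem [11], the convex hull of the incidence vectors of the independent sets is

$$\mathcal P=\{u\ge0\mid u(B)\le\operatorname{rank}(B)\ \ \forall B\subseteq E\}.$$

The constraints (1) already imply $u(B)\le|I(B)|$. Hence (1) and (2) describe exactly the points of $\mathcal P$ that satisfy (1).

Following Held and Karp [19], we dualize the degree constraints. For $a\in\mathbb R^n_+$, give the edge $e=ij$ the weight $w_e=1-a_i-a_j$, and set

$$\Psi(a)\stackrel{\rm def}{=}\sum_{i\in I}a_i+\frac12\max_{J\text{ independent}}\ \sum_{e\in J}w_e .$$

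**Lemma 2.** *We have $\kappa=\min_{a\ge0}\Psi(a)$. There is a minimizer for which $H=\{e\in E\mid w_e>0\}$ is balanced, and one can be found in polynomial time.*

*Proof.* Since

$$\Psi(a)=\max_{u\in\mathcal P}\Bigl[\tfrac12u(E)+\sum_ia_i\bigl(1-\tfrac12d_i(u)\bigr)\Bigr],$$

the first claim is linear programming duality. The minimizers form a compact set, because $\Psi(a)\ge\sum_ia_i$. Choose one with $\sum_ia_i$ as large as possible.

Suppose that $H$ has an unbalanced component, with vertex set $V$. Increase $a_i$ by a small $\beta>0$ for every $i\in V$. The set $H$ is unchanged. The weights in this component fall by $2\beta$, and the other weights in $H$ stay the same.

The maximum in $\Psi$ is attained at a basis of $H$, and every basis has exactly $|V|$ edges in this component. So $\Psi$ changes by $\beta|V|-\frac12\cdot2\beta|V|=0$. This contradicts the choice of $a$.

Minimizing $\Psi$, and then maximizing $\sum_ia_i$ among the minimizers, are linear programs with one constraint for each independent set. The greedy algorithm separates these constraints, so the ellipsoid method solves both programs in polynomial time [15]. □

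Fix such a minimizer. Since $H$ is balanced, it has no loops or parallel links, and there are signs $s_i\in\{\pm1\}$ with $\sigma_e=s_is_j$ for all $e=ij\in H$ [17]. Replace $x_i$ by $1-x_i$ whenever $s_i=-1$. This turns $t_e$ into $s_is_j\sigma_ex_ix_j$ plus an affine function, and affine functions do not affect errors. We may therefore assume that every edge of $H$ is positive.

Let $F$ be a maximum-weight spanning forest of $H$. For $e\in H$, let $F_e$ be the path in $F$ that joins the ends of $e$. Then

$$\kappa=\sum_ia_i+\frac12\sum_{f\in F}w_f,\qquad w_f\ge w_e\quad\forall e\in H,\ f\in F_e.\tag{6}$$

The second statement holds because exchanging $f$ for $e$ gives another spanning forest.

### 4.2. The Partitioning Scheme

Put $L=\log_2(n^2/\epsilon)$. For $i\in I$ and $e\in H$, define

$$p_i=\lceil a_iL\rceil,\quad r_i=2^{-p_i},\qquad p_e=\lceil w_eL/2\rceil,\quad\theta_e=2^{-p_e}.$$

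For an edge $e=ij$, these choices give

$$r_ir_j\le\epsilon/n^2\ \text{ if }e\notin H,\qquad r_ir_j\theta_e^2\le\epsilon/n^2\ \text{ if }e\in H.\tag{7}$$

Orient the edges of $H$ arbitrarily. The partition is built in three steps, and pieces with empty interior are dropped.

*Step 1.* Divide the range of each $x_i$ into intervals of length $r_i$. On each resulting box write $x_i=l_i+r_i\xi_i$ with $\xi\in[0,1]^n$. Then

$$x_ix_j=l_ix_j+r_il_j\xi_i+r_ir_j\,\xi_i\xi_j ,\tag{8}$$

and only the last summand is nonlinear on the box.

*Step 2.* For each $f=ij\in F$, divide the range $[-1,1]$ of $\xi_i-\xi_j$ into $2^{p_f+1}$ intervals of length $\theta_f$. On a resulting piece, let $\gamma_f$ be the midpoint of the chosen interval.

For any $e=ij\in H$, the difference $\xi_i-\xi_j$ is a signed sum of the differences along $F_e$. Let $\gamma_e$ be the same signed sum of the $\gamma_f$. By (6), $\theta_f\le\theta_e$ for all $f\in F_e$, so on the piece

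$$|\xi_i-\xi_j-\gamma_e|\le\rho_e,\qquad\text{where}\quad\rho_e\stackrel{\rm def}{=}\frac12\sum_{f\in F_e}\theta_f\le\frac{n\theta_e}{2}.\tag{9}$$

Thus the oblique cuts on $F$ also confine every other pair in $H$ to a thin strip.

*Step 3.* For each $e\in H$, the strip (9) meets the unit square in a polygon with at most six vertices. Cut this polygon along diagonals into at most four triangles.

Each final piece is a cell, with a triangle for every edge of $H$ and with the rectangle or interval from Step 1 for every other edge.

*Proof of the upper bound in (4).* For $e\notin H$, the error is at most $r_ir_j/4\le\epsilon$ by (7). For $e=ij\in H$, consider

$$\psi_e(\xi)=\xi_i\xi_j+\tfrac14\bigl[(\xi_i-\xi_j-\gamma_e)^2-\rho_e^2\bigr]
=\tfrac14\bigl[(\xi_i+\xi_j)^2-2\gamma_e(\xi_i-\xi_j)+\gamma_e^2-\rho_e^2\bigr].\tag{10}$$

The second expression shows that $\psi_e$ is convex. The first shows that $0\le\xi_i\xi_j-\psi_e\le\rho_e^2/4$ on the strip (9). The convex envelope of $\xi_i\xi_j$ over a triangle in the strip is therefore at least $\psi_e$. By (7)–(9), the error of $t_e$ is at most $r_ir_jn^2\theta_e^2/16\le\epsilon$.

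Steps 1 and 2 produce at most $2^p$ pieces, where by (6) and $\kappa\le n/2$,

$$p=\sum_ip_i+\sum_{f\in F}(p_f+1)\le\kappa L+3n\le\kappa\log_2\frac1\epsilon+n\log_2(8n).\tag{11}$$

Step 3 multiplies the number of pieces by at most $4^{|E|}$. □

The proof uses only the convex quadratics (10). An implementation may use them directly and omit Step 3.

## 5. A Lower Bound for Arbitrary Convex Pieces

Call $W\subseteq[0,1]^n$ *$\epsilon$-monotone* for $\Sigma$ if

$$t_e(x-x')\ge-\epsilon\qquad\forall x,x'\in W,\ e\in E.$$

We will see that the points at which a convex piece meets the graph of $t=(t_e)_{e\in E}$ project to a $4\epsilon$-monotone set. Such a set can be curved, and its convex hull can be much larger than the set itself. We therefore need a volume bound that does not assume convexity.

**Theorem 2.** *Let $\epsilon>0$. Every compact $\epsilon$-monotone set $W\subseteq[0,1]^n$ satisfies*

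$$|W|\le(2n)^n(\pi^2\epsilon)^\kappa .$$

*If $\Sigma$ is balanced, the factor $(2n)^n$ can be omitted.*

The proof uses differential entropy $h$ and its standard properties [9]. These are the chain rule, the fact that conditioning does not increase entropy, and Gibbs' inequality $h(X)\le-\mathbb E\log g(X)$ for any probability density $g$. In particular, $h(X)\le\log|A|$ if $X$ is supported in $A$, with equality for the uniform distribution. All random vectors below have bounded densities on a unit cube, so all entropies are finite. Put $\Lambda=\log(\pi^2\epsilon)$.

### 5.1. Links and Trees

The next lemma is an entropy analogue of $L^2$ bounds for Hardy-type averaging operators, such as those of Heinig and Sinnamon [18]. We prove it directly.

**Lemma 3.** *Let $A\subseteq[0,1]^2$ be compact, with $(x-x')(y-y')\ge-\epsilon$ for all $(x,y),(x',y')\in A$. If $(X,Y)$ has a bounded density supported in $A$, then*

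$$h(X\mid Y)+h(Y\mid X)\le\Lambda .$$

*Proof.* For $(x,y)\in A$, let $(x-\alpha_-,y)$ and $(x+\alpha_+,y)$ be the leftmost and rightmost points of $A$ on the horizontal line through $(x,y)$. Define $(x,y-\beta_-)$ and $(x,y+\beta_+)$ in the same way on the vertical line. The four functions $\alpha_\pm,\beta_\pm$ are upper semicontinuous on $A$, and hence measurable.

Comparing $(x+\alpha_+,y)$ with $(x,y+\beta_+)$ gives $\alpha_+\beta_+\le\epsilon$. Likewise $\alpha_-\beta_-\le\epsilon$.

Almost surely, the horizontal section at height $Y$ has extreme abscissas $x_0<x_1$. On this section $\alpha_-\alpha_+=(x-x_0)(x_1-x)$, and

$$\frac{1}{\pi\sqrt{(x-x_0)(x_1-x)}}$$

is a probability density on $[x_0,x_1]$. Apply Gibbs' inequality to the conditional distributions, and argue in the same way for vertical sections. This gives

$$h(X\mid Y)\le\mathbb E\log\bigl(\pi\sqrt{\alpha_-\alpha_+}\bigr),\qquad h(Y\mid X)\le\mathbb E\log\bigl(\pi\sqrt{\beta_-\beta_+}\bigr).$$

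Add these inequalities and use $\alpha_-\alpha_+\beta_-\beta_+\le\epsilon^2$. □

Let $X$ be uniform on a compact $\epsilon$-monotone set of positive volume, and write $h_i=h(X_i)\le0$. For a link $ij$, apply Lemma 3 to $(X_i,X_j)$ or to $(X_i,1-X_j)$, according to the sign of the link. Since $h(X_j\mid X_i)-h(X_i\mid X_j)=h_j-h_i$, we obtain

$$h(X_j\mid X_i)\le\tfrac12(\Lambda+h_j-h_i).\tag{12}$$

We combine these inequalities along trees, as in the tree approximation of Chow and Liu [8]. For a connected subgraph $(V,J)$ of $\Sigma$, define

$$\Delta(V,J)\stackrel{\rm def}{=}h(X_V)-\tfrac12|J|\Lambda-\sum_{i\in V}\bigl(1-\tfrac12d_i(J)\bigr)h_i .$$

**Lemma 4.** *Attaching a new vertex by one link does not increase $\Delta$. In particular, $\Delta\le0$ for every tree.*

*Proof.* Attach $j\notin V$ to $i\in V$. The joint entropy grows by $h(X_j\mid X_V)\le h(X_j\mid X_i)$. The subtracted terms grow by the right side of (12). For a single vertex with no edges, $\Delta=0$. □

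### 5.2. Negative Cycles

**Lemma 5.** *If $\Sigma$ is a negative cycle on $k\ge1$ vertices, every compact $\epsilon$-monotone set satisfies $|W|\le(2k)^k(\pi^2\epsilon)^{k/2}$.*

*Proof.* For $k=1$, the diameter of $W$ is at most $\sqrt\epsilon$. Assume that $k\ge2$ and $|W|>0$.

For a compact set $U\subseteq W$ of positive volume, let $\omega_i(U)$ be the diameter of its projection onto coordinate $i$. Deleting any edge $ij$ of the cycle leaves a spanning path with ends $i$ and $j$. Apply Lemma 4 to this path and to the uniform distribution on $U$. Since $h_i\le\log\omega_i(U)$ for that distribution,

$$|U|^2\le(\pi^2\epsilon)^{k-1}\,\omega_i(U)\,\omega_j(U).\tag{13}$$

Divide each coordinate range into $2k$ intervals, each carrying the fraction $1/(2k)$ of the volume of $W$. Two independent uniform points of $W$ lie in different intervals in every coordinate with probability at least $1/2$. There are $(2k)^k$ grid boxes. Hence there are two closed grid boxes, different in every coordinate, whose intersections $U,U'$ with $W$ satisfy

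$$|U|\,|U'|\ge\frac{|W|^2}{2(2k)^{2k}}.\tag{14}$$

For each $i$, choose a separating value $m_i$ and a sign $s_i$ such that

$$s_ix_i\ge s_im_i\ge s_ix_i'\qquad\forall x\in U,\ x'\in U'.$$

The product of $\sigma_es_is_j$ around the cycle is $-1$, so some edge $e=ij$ has $\sigma_es_is_j=-1$. For this edge, $\epsilon$-monotonicity gives

$$|x_i-x_i'|\,|x_j-x_j'|\le\epsilon\qquad\forall x\in U,\ x'\in U'.$$

Choose $x\in U$ with $x_i$ farthest from $m_i$, and $x'\in U'$ with $x_j'$ farthest from $m_j$. Then $|x_i-x_i'|\ge\omega_i(U)$ and $|x_j-x_j'|\ge\omega_j(U')$, so $\omega_i(U)\,\omega_j(U')\le\epsilon$. Exchanging $i$ and $j$ gives $\omega_j(U)\,\omega_i(U')\le\epsilon$.

Multiplying (13) for $U$ and for $U'$, and taking square roots, yields $|U||U'|\le(\pi^2\epsilon)^{k-1}\epsilon$. The lemma follows from (14), since $2<\pi^2$. □

### 5.3. General Signed Graphs

*Proof of Theorem 2.* Assume that $|W|>0$, and let $X$ be uniform on $W$. For a negative cycle of $\Sigma$ with vertex set $V$, Lemma 5 applied to the projection $W_V$ gives $\Delta\le|V|\log(2n)$.

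Let $J$ be independent. Every component of $(I,J)$ is obtained from a single vertex or from a negative cycle by attaching vertices one at a time. Lemma 4 and the subadditivity of entropy therefore give

$$\log|W|=h(X)\le\tfrac12|J|\Lambda+\sum_{i\in I}\bigl(1-\tfrac12d_i(J)\bigr)h_i+n\log(2n).\tag{15}$$

The last summand is not needed if $J$ is a forest, which is always the case when $\Sigma$ is balanced.

Let $u$ be optimal for $\kappa$. Since $u\in\mathcal P$, it is a convex combination of incidence vectors of independent sets. The same combination of the inequalities (15) is

$$\log|W|\le\kappa\Lambda+\sum_{i\in I}\bigl(1-\tfrac12d_i(u)\bigr)h_i+n\log(2n).$$

The sum is nonpositive, because $d_i(u)\le2$ and $h_i\le0$. □

*Proof of the lower bound in (4).* Let $C\subseteq\mathcal Z_\epsilon$ be convex, and suppose that it contains $(x,t(x))$ and $(x',t(x'))$. Their midpoint lies in $\mathcal Z_\epsilon$, so for every $e$,

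$$-\epsilon\le\frac{t_e(x)+t_e(x')}2-t_e\Bigl(\frac{x+x'}2\Bigr)=\frac14\,t_e(x-x').\tag{16}$$

The closure of $\{x\mid(x,t(x))\in C\}$ is therefore $4\epsilon$-monotone. By Theorem 2 and $\kappa\le n/2$, its volume is at most

$$(2n)^n(4\pi^2\epsilon)^\kappa\le(4\pi n)^n\epsilon^\kappa .$$

If the convex pieces cover $\mathcal Z_0$, these sets cover $[0,1]^n$. This completes the proof of Theorem 1. □

## 6. Mixed-Integer Second-Order Cone Representations

The pieces in Section 4 need not be listed one by one. Consider a convex set in the variables $(x,z)$ and any number of auxiliary variables, some of which are required to be integers. We call this a *mixed-integer convex $\epsilon$-relaxation* if the projection of its feasible points onto $(x,z)$ lies between $\mathcal Z_0$ and $\mathcal Z_\epsilon$.

**Theorem 3.** *For $0<\epsilon\le1$, the least number of integer variables in a mixed-integer convex $\epsilon$-relaxation differs from $\kappa\log_2(1/\epsilon)$ by at most $n\log_2(4\pi n)$. The upper bound is achieved with binary variables and with linear and convex quadratic constraints, the numbers of variables and constraints being polynomial in $n$ and $\log(1/\epsilon)$.*

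*Proof.* For the lower bound we use the parity argument of Lubin, Vielma and Zadik [22]. Suppose that there are $m$ integer variables. For each $x\in[0,1]^n$, choose a feasible point projecting to $(x,t(x))$, and classify $x$ by the parities of its integer coordinates.

The midpoint of two chosen points in the same class is feasible, so (16) holds within each class. By Theorem 2, the closures of the $2^m$ classes each have volume at most $(4\pi n)^n\epsilon^\kappa$. They cover the cube, which gives the bound.

For the upper bound we encode Steps 1 and 2 of Section 4.2. The quantity $l_i$ takes $2^{p_i}$ equally spaced values, so it is an affine function of $p_i$ binary variables. In the same way, $\gamma_f$ is an affine function of $p_f+1$ binary variables for $f\in F$. Every $\gamma_e$ with $e\in H$ is then affine in the binary variables. Impose $x_i=l_i+r_i\xi_i$, $\xi\in[0,1]^n$, and (9).

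Require $z_e$ to be at least $\sigma_e$ times the right side of (8), after the following replacement. If $e\in H$, replace $\xi_i\xi_j$ by the second expression in (10). If $e\notin H$, replace $\sigma_e\xi_i\xi_j$ by the constant $\min\{0,\sigma_e\}$. By (7) and (9), the resulting bound on $z_e$ lies between $t_e(x)-\epsilon$ and $t_e(x)$.

Apart from the convex squares $(\xi_i+\xi_j)^2$, every nonlinear expression is a sum of products of a binary variable with a bounded affine expression. The McCormick inequalities represent each such product exactly. There are $O(p)$ products per edge, and (11) bounds the number $p$ of binary variables. □

## 7. Comparison of the Exponents

**Theorem 4.** *We have $\nu/2\le\kappa\le\min\{\nu,|E|/2\}$. If every product occurs with both signs, then $\kappa=\nu$.*

*Proof.* If $u$ satisfies (1), then $u/2$ satisfies (2). Indeed, a nonempty balanced set $B$ meets at least two vertices, so $u(B)/2\le|I(B)|/2\le|I(B)|-1$. This gives $\kappa\ge\nu/2$. Constraints (1) and (2) imply $u_e\le1$, which gives $\kappa\le|E|/2$.

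If every link has a parallel link, the balanced set $H$ in Lemma 2 must be empty, because parallel links have equal weights. Then $a$ is feasible for the dual of the program defining $\nu$, so $\kappa=\sum_ia_i\ge\nu$. □

Thus no choice of convex pieces improves on the rectangular exponent when every product is needed from both sides.

*Example 1.* Let $\Sigma$ be a cycle on $n\ge3$ vertices, so that $\nu=n/2$. If the cycle is positive, (2) gives $u(E)\le n-1$, and a spanning path attains this value. If it is negative, $u\equiv1$ is feasible. Changing the sign of one term therefore changes $\kappa$ from $(n-1)/2$ to $n/2$.

*Example 2.* Attach a pendant link to every vertex of a cycle of length $m\ge3$, with arbitrary signs. Here $\tau=n/2=|E|/2=\nu=m$.

The vector with $u_e=1$ on the pendant links and $u_e=1/2$ on the cycle satisfies (1) and (2), so $\kappa\ge3m/4$. The penalties $a_i=1/2$ on the cycle and $a_i=0$ on the leaves give $\Psi(a)=3m/4$. Hence $\kappa=3m/4$.

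The partition cuts each cycle variable into intervals of length about $\epsilon^{1/2}$, and each pendant pair into strips of relative width about $\epsilon^{1/4}$. For $m=3$, rectangles and diagonal triangles need $\Theta(\epsilon^{-3})$ cells, and general triangles need $\Theta(\epsilon^{-9/4})$.

*Example 3.* Let $k\ge1$ and $n=3k+1$. Take a cycle of positive links on the vertices $0,1,\dots,3k$. For $j=1,\dots,k$, add a negative link $e_j$ between $3j-2$ and $3j$. We claim that

$$\kappa=\frac n2-\frac1{2k+2}.$$

For $j=0,\dots,k$, let $f_j$ be the cycle link from $3j$ to $3j+1$, with indices taken modulo $n$. Let $J_j$ be the cycle with $f_j$ removed and, if $j\ge1$, with $e_j$ added. Each $J_j$ is independent. The average of their incidence vectors satisfies (1) and has total weight $n-1/(k+1)$. This proves the lower bound.

For the upper bound, take

$$a_{3j}=\frac j{k+1},\qquad a_{3j-2}=1-\frac j{k+1}\qquad(j=1,\dots,k),$$

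and set the other penalties to zero. The links $e_j$ have weight zero. The cycle links have total weight $n-2\sum_ia_i$, and the smallest of their weights is $1/(k+1)$. A maximum-weight independent set consists of the cycle without one lightest link, so $\Psi(a)=n/2-1/(2k+2)$.

The denominator of $\kappa$ is therefore unbounded, whereas $\nu$ is always a multiple of $1/2$.

Table 1 compares $\nu$ and $\kappa$ with the best of the three earlier exponents from Section 1.

**Table 1.** Exponents of $1/\epsilon$ in the Number of Pieces

| Signed graph | Best earlier exponent | $\nu$ | $\kappa$ |
|---|---|---|---|
| $m$ disjoint links | $m/2$ | $m$ | $m/2$ |
| Path on three vertices | $1$ | $1$ | $1$ |
| Positive cycle | $n/2$ | $n/2$ | $(n-1)/2$ |
| Negative cycle | $n/2$ | $n/2$ | $n/2$ |
| Example 2 | $m$ | $m$ | $3m/4$ |
| Example 3 | $n/2$ | $n/2$ | $n/2-1/(2k+2)$ |

## 8. Conclusions and Future Directions

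For termwise relaxations on the whole box, cells described by planar triangles and rectangles achieve the best possible exponent for every signed pattern. Diagonal triangles are not enough when $\kappa<\nu$, and the partition that achieves $\kappa$ uses long, thin triangles. The gain over rectangles is exactly the effect of the subtour constraints on balanced subgraphs.

Several questions remain. The constants in (4) are far apart as $n$ grows. We have not determined the worst-case size of a tree when nodes may be fathomed, and the two exponents need not govern that quantity. We have also not tested the construction computationally. A natural experiment would use the penalties and the forest of Section 4.1 as branching priorities, recomputing them for the terms that remain active at each node.
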